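# A SHORT PROOF OF REGULARIZATION ERROR ESTIMATES FOR PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the a-priori estimates of D. Wachsmuth and G. Wachsmuth for the Tikhonov regularization of linear least-squares problems with pointwise constraints and an optional $L^1$-term. The hypotheses are theirs: the adjoint operator maps into $L^\infty$, a source condition holds on one part of the domain, and a measure condition holds on the rest. The constraints may be one-sided or absent. The main step is to add two pointwise inequalities and integrate. All rates of the original theorem are recovered or improved, except for one $L^1$-rate, which we show to be false and replace by the optimal one. For bang-bang problems with two-sided bounds and no $L^1$-term, we also give a short proof of the convergence rate of their parameter choice rule.

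**Key words.** Tikhonov regularization, source condition, measure condition, control constraints, sparsity, discrepancy principle

**AMS subject classifications.** 49K20, 49N45, 65K10

## 1. Introduction

This article is concerned with the problem

$$
\text{Minimize}\quad \frac12\|\mathcal Su-z\|_Y^2+\beta\|u\|_{L^1}\quad\text{such that}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega. \tag{P}
$$

The operator $\mathcal S$ is linear, $\beta\ge0$, and either bound may be infinite on any measurable part of $\Omega$. Such problems arise in optimal control and in inverse problems, and they are in general ill-posed. One therefore adds $\frac\alpha2\|u\|_{L^2}^2$ to the objective and asks how fast the minimizers $u_\alpha$ approach a solution $u_0$ of (P).

The classical answer relies on a source condition [4, Section 5.4]. D. Wachsmuth and G. Wachsmuth [9], see also [10], require it only on a subset of $\Omega$. On the complement $A$ they assume that the set where $\rho:=\big||p_0|-\beta\big|$ is less than $\epsilon$ has measure $O(\epsilon^\kappa)$, where $p_0$ is the adjoint state. Their main a-priori result is [9, Theorem 3.14]. Its proof bounds the error by the measure of $A\cap\{u_\alpha\ne u_0\}$, and bounds this measure by the error through a table of cases. The resulting implicit inequality is then resolved separately in several ranges of $\kappa$.

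The simplest later proof that we know is due to von Daniels [3, Lemmas 8–10 and Theorem 11], who obtains better rates for $\beta=0$ and bounded $u_a,u_b$. It rests on the growth condition

$$
(p_0,u_0-u)\ge c\,\|u-u_0\|_{L^1(A)}^{1+1/\kappa}\quad\text{for all feasible }u, \tag{1.1}
$$

see also [9, Theorem 3.19] and [6, Lemma 4.11]. To prove (1.1), one splits $A$ at a level $\rho=\epsilon$, uses a uniform bound on $\|u-u_0\|_{L^\infty}$, and optimizes $\epsilon$ depending on $u$. Young's inequality with exponents $1+\kappa$ and $1+1/\kappa$ then turns (1.1) into a rate. This method has been applied to semilinear and sparse problems [7] and to multibang problems [2], again with bounded feasible sets. Under the hypotheses of [9], however, (1.1) can fail, see Example 3.5.

We split $A$ at the fixed level $\rho=M\alpha$, with an explicit constant $M$, and let the Tikhonov term absorb the part below this level. Two pointwise inequalities, together with $2ab\le a^2+b^2$, then give an explicit error bound (Proposition 3.2). This dispenses with the growth condition, the uniform bound on the controls, the optimization of the level, and Young's inequality with fractional exponents. No implicit inequality has to be resolved. The same computation covers all $\kappa$, all $\beta\ge0$, unbounded feasible sets, and noisy data.

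Several ingredients are known. The source condition is used as in [9, Lemma 3.8]. The scalar inequality (2.2) is also the starting point of the growth estimates in [2, 3]. It says that $u_0(x)$ is a sharp minimum where $\rho(x)>0$, and the stability of such minima under small perturbations is the idea behind exact regularization [1, 5]. For $\beta=0$ and bounded constraints, the rates of Theorem 3.3 are those of [3]. Our contribution is the direct argument, which gives them in the full setting of [9].

One assertion of [9, Theorem 3.14] cannot be proved as printed: the $L^1$-exponent for $A=\Omega$ and $1<\kappa<\infty$ is too large. We give a counterexample and prove the best possible exponent.

Section 2 contains the setting and the first pointwise inequality. The error estimates are proved in Section 3. Section 4 treats the parameter choice rule of [9, Theorem 4.7], under the restrictions imposed there. No result from the cited papers is used in the proofs.

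## 2. Setting and preliminary results

Let $\Omega\subset\mathbb R^n$ be bounded and measurable, let $Y$ be a real Hilbert space, and let $z\in Y$ and $\beta\ge0$. We assume
$$\mathcal S\in\mathcal L(L^2(\Omega),Y),\qquad \mathcal S^\star\in\mathcal L(Y,L^\infty(\Omega)).$$
The bounds satisfy $u_a\le0\le u_b$. There are measurable sets $\Omega_a,\Omega_b\subset\Omega$ with $u_a\in L^\infty(\Omega_a)$ and $u_b\in L^\infty(\Omega_b)$, while $u_a=-\infty$ outside $\Omega_a$ and $u_b=+\infty$ outside $\Omega_b$. Put

$$
K(x):=\{t\in\mathbb R:\ u_a(x)\le t\le u_b(x)\},\qquad U_{ad}:=\{u\in L^2(\Omega):\ u(x)\in K(x)\text{ a.e.}\}.
$$

The projection $P_{U_{ad}}$ is the pointwise projection onto $K(x)$.

Let $\delta\ge0$ and $\|z_\delta-z\|_Y\le\delta$. For $\alpha>0$, the functional

$$
J_{\alpha,\delta}(u):=\frac12\|\mathcal Su-z_\delta\|_Y^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}
$$

is continuous and strongly convex, so it has a unique minimizer $u_{\alpha,\delta}$ in $U_{ad}$. The state and the adjoint state are
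$$y_{\alpha,\delta}:=\mathcal Su_{\alpha,\delta},\qquad p_{\alpha,\delta}:=\mathcal S^\star(z_\delta-y_{\alpha,\delta}).$$
We omit the index $\delta$ when $\delta=0$. Throughout, we assume that (P) has a solution $u_0$, and we set $y_0:=\mathcal Su_0$ and $p_0:=\mathcal S^\star(z-y_0)$. Constants denoted by $c$ are independent of $\alpha$, $\delta$ and $z_\delta$.

### 2.1. Optimality condition

The following condition is standard. We include the proof for completeness.

**Lemma 2.1.** *Let $u$ minimize $J_{\alpha,\delta}$ over $U_{ad}$, where $\alpha,\delta\ge0$, and put $q:=\mathcal S^\star(z_\delta-\mathcal Su)-\alpha u$. Then for almost all $x$, the value $u(x)$ minimizes $t\mapsto\beta|t|-q(x)t$ over $K(x)$.*

*Proof.* Let $\tilde u\in U_{ad}$. In $J_{\alpha,\delta}(u+s(\tilde u-u))-J_{\alpha,\delta}(u)\ge0$, use the convexity of the $L^1$-norm, divide by $s$, and let $s\searrow0$. This gives
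$$\int_\Omega(\beta|\tilde u|-q\tilde u)\ge\int_\Omega(\beta|u|-qu).$$
For $r\in\mathbb Q$ let $t_r:=P_{U_{ad}}(r)$. Choose $\tilde u=t_r$ on the set where $\beta|t_r|-qt_r<\beta|u|-qu$, and $\tilde u=u$ elsewhere. It follows that this set is null. The countably many numbers $t_r(x)$ are dense in $K(x)$, which proves the claim. □

### 2.2. A pointwise inequality

Recall that $\rho=\big||p_0|-\beta\big|$.

**Lemma 2.2.** *Let $\alpha>0$, $\delta\ge0$, and $v:=u_{\alpha,\delta}-u_0$. Then*

$$
\alpha v^2+\rho|v|\le(p_{\alpha,\delta}-p_0-\alpha u_0)\,v\quad\text{a.e. on }\Omega. \tag{2.1}
$$

*Moreover, $u_0$ is essentially bounded on $\{\rho>0\}$.*

*Proof.* By Lemma 2.1, the convex function $t\mapsto\beta|t|-p_0(x)t$ attains its minimum over $K(x)$ at $u_0(x)$. It is therefore monotone between $u_0(x)$ and $u_{\alpha,\delta}(x)$. Its slopes $\pm\beta-p_0(x)$ have modulus at least $\rho(x)$, so

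$$
\rho|v|\le\beta(|u_{\alpha,\delta}|-|u_0|)-p_0v. \tag{2.2}
$$

Lemma 2.1 for $u_{\alpha,\delta}=u_0+v$ gives
$$\beta(|u_{\alpha,\delta}|-|u_0|)\le(p_{\alpha,\delta}-\alpha u_0-\alpha v)\,v,$$
and (2.1) follows. If $\rho(x)>0$, neither slope vanishes. Then $u_0(x)$ is $0$ or a finite endpoint of $K(x)$, and these values are essentially bounded. □

## 3. Error estimates

### 3.1. Regularity assumption

We work with [9, Assumption 3.2], which in our notation reads as follows.

**Assumption 3.1.** *There are a measurable set $I$ with $\{\rho=0\}\subset I\subset\Omega$, an element $w\in Y$, and numbers $\kappa,c_A\in(0,\infty)$ with the following properties.*

1. **(source condition)** *$u_0=P_{U_{ad}}(\mathcal S^\star w)$ a.e. on $I$.*
2. **(measure condition)** *With $A:=\Omega\setminus I$ and $A_\epsilon:=\{x\in A:\rho(x)<\epsilon\}$, we have $\operatorname{meas}(A_\epsilon)\le c_A\,\epsilon^\kappa$ for all $\epsilon>0$.*

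If $A=\Omega$, the source condition is void and we take $w=0$. The case called $\kappa=\infty$ in [9] is that $\operatorname{meas}(A_{\epsilon_0})=0$ for some $\epsilon_0>0$. The measure condition then holds for every finite $\kappa$, with $c_A=\operatorname{meas}(\Omega)\,\epsilon_0^{-\kappa}$.

### 3.2. Estimate of the regularization error

By Lemma 2.2, the number
$$M:=1+\|\mathcal S^\star w-u_0\|_{L^\infty(A)}$$
is finite. If $A$ is a null set, we read this as $M=1$.

**Proposition 3.2.** *Suppose that Assumption 3.1 holds. Let $\alpha>0$, $\delta\ge0$, and $v:=u_{\alpha,\delta}-u_0$. Then*

$$
\|\mathcal Sv\|_Y^2+\alpha\|v\|_{L^2}^2+2\alpha\|v\|_{L^1(A)}\le(\delta+\alpha\|w\|_Y)^2+\alpha M^2\operatorname{meas}(A_{M\alpha}). \tag{3.1}
$$

*Proof.* Put $E:=A_{M\alpha}$. Almost everywhere on $\Omega$,

$$
\alpha(\mathcal S^\star w-u_0)\,v+\alpha\chi_A|v|\le\rho|v|+\alpha M\chi_E|v|. \tag{3.2}
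$$

Indeed, on $I$ the left-hand side is non-positive, because $u_0(x)$ is the projection of $(\mathcal S^\star w)(x)$ onto $K(x)$. On $A$ it is at most $\alpha M|v|$, and $\alpha M\le\rho$ on $A\setminus E$.

Add (2.1) and (3.2). The terms $\rho|v|$ and $\alpha u_0v$ cancel. Since $p_{\alpha,\delta}-p_0=\mathcal S^\star(z_\delta-z-\mathcal Sv)$, integration gives

$$
\|\mathcal Sv\|_Y^2+\alpha\|v\|_{L^2}^2+\alpha\|v\|_{L^1(A)}\le(z_\delta-z-\alpha w,\mathcal Sv)_Y+\alpha\,(M\chi_E,|v|)_{L^2}.
$$

Multiply by $2$ and apply $2(f,g)\le\|f\|^2+\|g\|^2$ to both inner products. □

The convergence rates can now be read off.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, and set*

$$
d:=\begin{cases}\frac{1+\kappa}2&\text{if }\kappa\le1\text{ or }A=\Omega,\\[2pt] 1&\text{otherwise.}\end{cases}
$$

*For each $\alpha_{\max}>0$ there is $c>0$ such that, for $0<\alpha\le\alpha_{\max}$,*

$$
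\begin{aligned}
\|y_\alpha-y_0\|_Y+\|p_\alpha-p_0\|_{L^\infty}&\le c\,\alpha^d,\\
\|u_\alpha-u_0\|_{L^2}&\le c\,\alpha^{d-1/2},\\
\|u_\alpha-u_0\|_{L^1(A)}&\le c\,\alpha^\kappa.
\end{aligned}
$$

*If $\operatorname{meas}(A_{\epsilon_0})=0$ for some $\epsilon_0>0$, then $u_\alpha=u_0$ a.e. on $A$ for all sufficiently small $\alpha>0$.*

*Proof.* For $\delta=0$, the right-hand side of (3.1) is at most
$$\|w\|_Y^2\,\alpha^2+c_AM^{2+\kappa}\alpha^{1+\kappa}\le c\,\alpha^{2d},$$
where we use $w=0$ if $A=\Omega$. As $p_\alpha-p_0=-\mathcal S^\star\mathcal Sv$ and $\mathcal S^\star\in\mathcal L(Y,L^\infty(\Omega))$, this proves the first two estimates. For $\kappa\le1$ it also proves the third.

Let $\kappa\ge1$. Then $d\ge1$, so $|p_\alpha-p_0-\alpha u_0|\le L\alpha$ a.e. on $A$, with $L>0$ independent of $\alpha\le\alpha_{\max}$. At points of $A$ where $v\ne0$, dividing (2.1) by $|v|$ gives $\alpha|v|+\rho\le L\alpha$. Hence
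$$|v|\le L\,\chi_{A_{L\alpha}}\quad\text{a.e. on }A.$$
Integration yields the third estimate. If $A_{\epsilon_0}$ is null, we may take $\kappa=1$, and the same bound shows that $v=0$ a.e. on $A$ for $\alpha\le\min(\alpha_{\max},\epsilon_0/L)$. □

**Remark 3.4.** In [9, Theorem 3.14], the states, the adjoint states and the $L^2$-error are estimated as above, with an exponent $d_0$ in place of $d$. The exponent in $L^1(A)$ is $r_0=d_0-\frac12+\frac{\kappa d_0}2$ in place of $\kappa$. The values compare as follows.

| Case | $d_0$ | $d$ | $r_0$ |
|---|---|---|---|
| $\kappa\le1$ | $\frac1{2-\kappa}$ | $\frac{1+\kappa}2$ | $\frac\kappa{2-\kappa}\le\kappa$ |
| $\kappa>1$, $A\ne\Omega$ | $1$ | $1$ | $\frac{1+\kappa}2<\kappa$ |
| $\kappa>1$, $A=\Omega$ | $\frac{1+\kappa}2$ | $\frac{1+\kappa}2$ | $\frac{\kappa(\kappa+3)}4>\kappa$ |

In the first row $d\ge d_0$, since $(1+\kappa)(2-\kappa)\ge2$. In the case $\kappa=\infty$ we obtain $d=1$ if $A\neq\Omega$. If $\kappa=\infty$ and $A=\Omega$, we obtain every finite $d$, and the errors vanish for small $\alpha$.

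Thus Theorem 3.3 contains every assertion of [9, Theorem 3.14] except the $L^1$-rate in the last row, which the next example refutes. According to [3, Table 1], the journal article [10] has the exponent $\kappa$ in that case.

**Example 3.5.** Let $\kappa>0$, $\Omega=(0,1)$, $Y=\mathbb R$, $\beta=0$ and $u_b\equiv1$. Let either $u_a\equiv-1$ or $u_a\equiv-\infty$. Define
$$\mathcal Su:=\int_0^1x^{1/\kappa}u(x)\,dx,\qquad z:=1+\mathcal S1\le2.$$
Every feasible $u$ satisfies $z-\mathcal Su\ge1$, with equality only for $u\equiv1$. Hence $u_0\equiv1$ and $p_0(x)=x^{1/\kappa}$, and Assumption 3.1 holds with $A=\Omega$ and $c_A=1$.

From $J_{\alpha,0}(u_\alpha)\le J_{\alpha,0}(0)$ we get $z-\mathcal Su_\alpha\le2$, so $p_\alpha(x)\le2x^{1/\kappa}$. Where $u_\alpha>0$, comparison with $t=0$ in Lemma 2.1 gives $\alpha u_\alpha\le p_\alpha$. For $\alpha\le4$ it follows that $u_\alpha\le\frac12$ on $(0,(\alpha/4)^\kappa)$, and therefore
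$$\|u_\alpha-u_0\|_{L^1}\ge\tfrac12(\alpha/4)^\kappa.$$
The $L^1$-exponent in Theorem 3.3 is thus optimal for every $\kappa$.

If $u_a\equiv-\infty$, the functions $u=1-k\chi_{(0,1/k)}$, $k\in\mathbb N$, are feasible. They satisfy $\|u-u_0\|_{L^1}=1$ and $(p_0,u_0-u)\le k^{-1/\kappa}$. So Assumption 3.1 does not imply the growth condition (1.1).

**Remark 3.6.** For $A=\Omega$, the further estimate $\|y_\alpha-y_0\|_Y\le c\,\alpha^\kappa$ of [3, Theorem 11] follows by the argument given there:
$$\|\mathcal Sv\|_Y^2=(\mathcal S^\star\mathcal Sv,v)\le c\,\|\mathcal Sv\|_Y\|v\|_{L^1}.$$

### 3.3. A-priori parameter choice

Since (3.1) already includes the noise, no separate stability estimate is needed.

**Corollary 3.7.** *Suppose that Assumption 3.1 holds, and let $\alpha=\delta^{1/d}$ with $d$ from Theorem 3.3. For each $\delta_{\max}>0$ there is $c>0$ such that, for $0<\delta\le\delta_{\max}$,*
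$$\|y_{\alpha,\delta}-y_0\|_Y\le c\,\delta,\qquad\|u_{\alpha,\delta}-u_0\|_{L^2}\le c\,\delta^{1-1/(2d)}.$$

*Proof.* The right-hand side of (3.1) is at most $2\delta^2+c\,\alpha^{2d}=(2+c)\,\delta^2$. □

## 4. The parameter choice rule

As in [9, Section 4], we now assume $\beta=0$ and $\Omega_a=\Omega_b=\Omega$. For $\alpha,\delta>0$ put

$$
\begin{aligned}
D_\delta(\alpha)&:=\int_{\{p_{\alpha,\delta}>0\}}p_{\alpha,\delta}(u_b-u_{\alpha,\delta})+\int_{\{p_{\alpha,\delta}<0\}}p_{\alpha,\delta}(u_a-u_{\alpha,\delta})\\
&\phantom{:}=\max_{u\in U_{ad}}(p_{\alpha,\delta},u-u_{\alpha,\delta}).
\end{aligned}
$$

For a fixed $\tau>0$, the rule of [9] is

$$
\alpha(\delta):=\sup\{\alpha>0:\ D_\delta(\alpha)\le\tfrac12\tau^2\delta^2\}. \tag{4.1}
$$

We allow $\alpha(\delta)=\infty$ and set $u_{\infty,\delta}:=0$ and $y_{\infty,\delta}:=0$. A related rule for discretization errors is studied in [8].

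The analysis in [9] requires a quantitative lower bound on $\alpha(\delta)$, which is derived from the a-priori estimates. This step can be omitted, because every $\alpha$ in the set in (4.1) already gives the desired rate. We use only the level-set splitting that underlies (1.1).

**Theorem 4.1.** *Let $\beta=0$ and $\Omega_a=\Omega_b=\Omega$, and suppose that Assumption 3.1 holds with $A=\Omega$. Then there is $c>0$ such that, for all $\delta>0$, we have $\alpha(\delta)>0$ and*

$$
\|y_{\alpha(\delta),\delta}-y_0\|_Y\le\sqrt{1+\tau^2}\;\delta,\qquad\|u_{\alpha(\delta),\delta}-u_0\|_{L^2}\le c\,\delta^{\kappa/(\kappa+1)}.
$$

*Proof.* Put $b:=\|u_b-u_a\|_{L^\infty}$. Let $\alpha>0$ satisfy $D_\delta(\alpha)\le\frac12\tau^2\delta^2$, and let $v:=u_{\alpha,\delta}-u_0$. By (2.2) we have $-p_0v\ge\rho|v|$, so

$$
\begin{aligned}
\tfrac12\tau^2\delta^2\ge-(p_{\alpha,\delta},v)&=-(p_0,v)+\|\mathcal Sv\|_Y^2-(z_\delta-z,\mathcal Sv)_Y\\
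&\ge\int_\Omega\rho|v|+\tfrac12\|\mathcal Sv\|_Y^2-\tfrac12\delta^2.
\end{aligned}
$$

This proves the state estimate for this $\alpha$. Since $|v|\le b$, it also gives, for every $\epsilon>0$,

$$
\|v\|_{L^1}\le b\operatorname{meas}(A_\epsilon)+\frac1\epsilon\int_\Omega\rho|v|\le b\,c_A\,\epsilon^\kappa+\frac{(1+\tau^2)\,\delta^2}{2\epsilon}.
$$

Take $\epsilon=\delta^{2/(\kappa+1)}$ and use $\|v\|_{L^2}^2\le b\|v\|_{L^1}$. This proves the control estimate, with a constant independent of $\alpha$ and $\delta$.

It remains to show that such $\alpha$ exist and to pass to the supremum. By Lemma 2.1,

$$
(p_{\alpha,\delta}-\alpha u_{\alpha,\delta},\,u-u_{\alpha,\delta})\le0\quad\text{for all }u\in U_{ad}. \tag{4.2}
$$

Thus $D_\delta(\alpha)\le\alpha\,b^2\operatorname{meas}(\Omega)$, which shows $\alpha(\delta)>0$. Next, write (4.2) for two parameters $\alpha,\alpha'>0$, test each inequality with the other solution, and add. With $e:=u_{\alpha',\delta}-u_{\alpha,\delta}$, we obtain
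$$\|\mathcal Se\|_Y^2+\alpha\|e\|_{L^2}^2\le(\alpha-\alpha')(u_{\alpha',\delta},e).$$
As $U_{ad}$ is bounded, the map $\alpha\mapsto u_{\alpha,\delta}$ is continuous from $(0,\infty)$ to $L^2(\Omega)$. It is also continuous at $\infty$, because comparison with $u=0$ gives $\alpha\|u_{\alpha,\delta}\|_{L^2}^2\le\|z_\delta\|_Y^2$. Both estimates therefore hold at the supremum $\alpha(\delta)$. □

The exponent in [9, Theorem 4.7] is $\kappa/2$ for $\kappa\le1$ and $\kappa/(\kappa+1)$ for $1<\kappa<\infty$. Theorem 4.1 contains that result and improves it for $\kappa<1$. Its rate agrees with that of the a-priori choice in Corollary 3.7.
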